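# What Labels Reveal under Unknown Truncation: A Sharp Factor of Two for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In truncated logistic and probit regression, a filter discards samples according to their latent response, and only the sign of that response is recorded. Existing guarantees assume that the filter is known [IZD20]. We ask what the labels say about the parameter vector when the filter is unknown and arbitrary. For probit regression they determine its direction, but not its length up to any factor. For logistic regression they also determine its length up to a factor of 2, and this constant is optimal. More generally, for noise with density proportional to $\operatorname{sech}^\nu(z/2)$, the optimal factor is $\max\{1,\nu\}$. We then determine the statistical cost. At survival probability $\alpha$, estimating the logistic parameter within a factor $\Lambda>2$ takes $\exp(\alpha^{-\Lambda/(\Lambda-2)+o(1)})$ samples. An algorithm attains this bound in time polynomial in the dimension and the sample size.

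## 1 Introduction

Training sets for classification are often selected by the same hidden quantity that determines the label. The severity of a disease, for instance, affects both the diagnosis and whether the patient appears in a hospital's records. Ilyas, Zampetakis, and Daskalakis [IZD20] model this by a latent response $z$, which survives with probability $\phi(z)$ and is then reported as $y=\mathbf 1_{z\ge0}$. They give efficient estimators for logistic and probit regression when $\phi$ is the indicator of a known window. But $z$ is never observed, so an analyst may have no way of knowing $\phi$.

To see what an unknown filter can do, let $z$ be a score $t$ plus logistic noise, and keep the samples with $|z|\le a$. The survivors are labeled positive with probability
$$\tfrac12+\tfrac12\tanh(a/2)\tanh(t/2).$$
A narrow window therefore makes an arbitrarily strong effect look weak. The shape of this particular curve still betrays the scale of $t$. One might expect that a filter chosen from an infinite-dimensional family could disguise the shape as well. *By how much can an unknown filter misrepresent the parameters of a classifier?*

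Two extreme cases are classical. If selection depends only on the label, logistic slopes are unaffected [PP79]. If the link function is entirely unknown, only the direction of the parameter is identified [Ich93].

The recent literature on unknown truncation concerns observed continuous data. For Gaussian estimation, arbitrary unknown sets make recovery impossible [Das+18], and positive results restrict the complexity of the set [KTZ19; LMZ24; VW26]. The closest work [KMKC26] solves linear regression with responses truncated to an unknown union of intervals. With observed responses, one can locate the survival set from the data, or cancel $\phi$ in a ratio of conditional densities [LQ00]. Labels allow neither. To our knowledge, no bound on the length of the parameter under an arbitrary unknown filter was previously available in the classification setting.

**Our Contributions.** We first find the exact worst-case factor by which the length of the parameter is ambiguous (Theorems 1 and 2). Call a filter *peaked* if it does not increase as $z$ moves away from $0$ on either side.

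| Noise | Filters | Optimal factor |
|---|---|---|
| Gaussian | arbitrary or peaked | $\infty$ |
| logistic | arbitrary | $2$ |
| logistic | peaked | $1$ |
| $\propto\operatorname{sech}^\nu(z/2)$ | arbitrary | $\max\{1,\nu\}$ |

We next study logistic regression from finitely many samples. Let $s=2$ for arbitrary filters and $s=1$ for peaked ones. For every fixed $\Lambda>s$, as the survival probability $\alpha$ tends to zero,
$$\exp\big(\alpha^{-\Lambda/(\Lambda-s)+o(1)}\big)$$
samples are necessary and sufficient to achieve the factor $\Lambda$ (Theorems 4 and 5). For a known window, by contrast, the guarantees of [IZD20] are polynomial in $1/\alpha$.

The proofs use Wiener–Hopf factorization with its usual Liouville argument [Nob58], exponential representations of Stieltjes transforms [KN77], and an identity for Dirichlet means [CR90]. We learn the direction with an existing algorithm [KKKS11]. The lower bound matches moments, a standard device that also appears in truncated statistics in [DKPZ24].

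## 2 A Framework for Classification under an Unknown Filter

In this section we define the model and set up the analytic description of its log-odds on which our results rest.

### 2.1 Preliminaries

**Definition 1** (Truncated classification model). *A filter is a measurable $\phi:\mathbb R\to[0,1]$ that is not almost everywhere zero on either half-line. Fix a noise density $f$. In the model $(\theta,b,\phi)$, with $\theta\in\mathbb R^d\setminus\{0\}$, a covariate $x$ has score $t=\theta^\top x+b$ and latent response $z\sim f(\cdot-t)$. With probability $\phi(z)$ we observe $(x,\mathbf 1_{z\ge0})$, and otherwise we observe nothing.*

Write
$$N_\pm^\phi(t)=\int_{\pm z>0}\phi(z)f(z-t)\,dz,\qquad N^\phi=N^\phi_++N^\phi_-,\qquad p_\phi=\frac{N^\phi_+}{N^\phi},\qquad g_\phi=\log\frac{N^\phi_+}{N^\phi_-}.$$
Thus $p_\phi(t)$ is the probability that a survivor is labeled positive. We drop the superscript when it is clear.

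As in [IZD20], inference is conditional on the observed covariates. If their law before truncation is unknown, this loses nothing: any boundedly supported observed law $P$ arises from the law proportional to $P(dx)/N(\theta^\top x+b)$.

**Definition 2** (Equivalence). *Two models $(\theta,b,\phi)$ and $(\theta',b',\psi)$ are equivalent if they give the same label probabilities on a nonempty open set of covariates.*

We consider the following cases.

- **Probit regression:** $f$ is the standard Gaussian density.
- **Logistic regression and its relatives:** $f=f_\nu=C_\nu\operatorname{sech}^\nu(z/2)$, with $\nu>0$. The logistic density is $f_2$, with $C_2=1/4$.
- **Peaked filters:** $\phi$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Examples are windows around $0$, mixtures of such windows, and case–control sampling.

Let $\mathbb E_\pm$ denote expectation over survivors with $\pm z>0$, and put $\sigma=-f'/f$. For our densities $\sigma$ is strictly increasing, so
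$$g_\phi'(t)=\mathbb E_+\sigma(z-t)-\mathbb E_-\sigma(z-t)>0. \tag{1}$$
Taking gradients in $x$ shows that equivalent models have $\theta'=c\theta$ for some $c>0$. We call $c$ their *ratio*. By real-analyticity, there is $a\in\mathbb R$ such that
$$g_\phi(t)=g_\psi(ct+a)\qquad\text{for all real }t. \tag{2}$$
Conversely, any solution of (2) gives equivalent models. Our first task is to find the ratios that occur. Exchanging the two models replaces $c$ by $1/c$.

### 2.2 Approach

Let $f=f_\nu$, and change variables to
$$v=\tanh(z/2),\qquad w=\tanh(t/2).$$
These relations are in force throughout. The map $t\mapsto w$ takes the strip $S=\{|\operatorname{Im}t|<\pi\}$ conformally onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. Since $\cosh\frac{z-t}2=\cosh\frac z2\cosh\frac t2\,(1-vw)$, we have $N_\pm(t)=2C_\nu\operatorname{sech}^\nu(t/2)F_\pm(w)$, where
$$F_\pm(w)=\int_{\pm v\in(0,1)}\frac{\phi(z)(1-v^2)^{\nu/2-1}}{(1-vw)^\nu}\,dv. \tag{3}$$
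The observed odds are therefore $F_+/F_-$. The numerator is analytic off $[1,\infty)$, and the denominator is analytic off $(-\infty,-1]$.

Let $\Pi_+=\{\operatorname{Re}w\le0\}$ and $\Pi_-=\{\operatorname{Re}w\ge0\}$. For $w\in\Pi_\pm$ and $\pm v>0$, we have $|1-vw|^2\ge1+v^2|w|^2$. Because $\phi\le1$, integration gives
$$|F_\pm(w)|\le C(1+|w|)^{-\min\{1,\nu\}}\qquad(w\in\Pi_\pm), \tag{4}$$
with an extra factor $\log(2+|w|)$ when $\nu=1$.

We compare upper and lower bounds on the imaginary part of the log-odds. The upper bounds come from the positivity of the filter.

**Lemma 1.** *(a) For every filter, $g_\phi$ extends analytically to a neighborhood of $\{t\in S:\nu|\operatorname{Im}t|\le\pi\}$. At nonreal points of this set, $|\operatorname{Im}g_\phi(t)|<\nu|\operatorname{Im}t|$.*

*(b) If $\nu=2$ and $\phi$ is peaked, then $g_\phi$ is analytic on $S$ and $|\operatorname{Im}g_\phi(t)|\le|\operatorname{Im}t|$ there.*

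The lower bound will come from (4) and a second factorization of the odds. Call $g$ *regular* if it is analytic near $\overline S$, real on $\mathbb R$, and has bounded imaginary part on $\overline S$. Its *phase* is
$$\xi(v)=\pi^{-1}\operatorname{Im}g(z+i\pi),\qquad -1<v<1.$$
For any bounded measurable real function $\xi$, define
$$G_+(w)=\exp\int_0^1\frac{w\,\xi(v)}{1-vw}\,dv,\qquad G_-(w)=\exp\Big(-\int_{-1}^0\frac{w\,\xi(v)}{1-vw}\,dv\Big).$$
These functions are analytic and zero-free on the domains of $F_+$ and $F_-$, respectively.

**Lemma 2.** *(a) If $g$ is regular with phase $\xi$, then on $S$,*
$$g(t)-g(0)=\int_{-1}^1\frac{w\,\xi(v)}{1-vw}\,dv,\qquad\text{and so}\qquad e^{g(t)}=e^{g(0)}\frac{G_+(w)}{G_-(w)}.$$

*(b) If $|\xi|\le\kappa$, then $(1+|w|)^{-\kappa}\le|G_\pm(w)|\le(1+|w|)^\kappa$ on $\Pi_\pm$. If instead $\kappa\ge0$ and $\xi\le\kappa$ near $v=0$, the lower bound holds up to a constant factor.*

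Both lemmas are proved in Appendix A.

## 3 Identifiability for Probit and Logistic Regression

### 3.1 Probit Regression

For Gaussian noise, $N_\pm^\phi(t)$ is a common factor times $\int_{\pm z>0}\phi(z)e^{-z^2/2+zt}dz$. Given $c>1$, define the filter $\psi(z)=\phi(cz)e^{-(c^2-1)z^2/2}$. Substituting $z'=cz$ gives $g_\psi(ct)=g_\phi(t)$. Moreover, $\psi$ is peaked whenever $\phi$ is. This proves the following.

**Theorem 1** (Probit regression). *Under Gaussian noise every ratio $c>0$ occurs, even between models with peaked filters.*

### 3.2 Logistic Regression and Its Relatives

Logistic regression would behave no better if survival weights could be unbounded. For $0<\kappa<2$, the weight $(e^{|z|}-1)^{\kappa-1}$ turns (3) into a beta integral, with $F_\pm\propto(1\mp w)^{-\kappa}$. Its log-odds are exactly $\kappa t$. The next lemma shows how boundedness limits such flattening.

**Lemma 3.** *If the log-odds of a filter extend to a regular function, then its phase satisfies $\xi(0)\ge\min\{1,\nu\}$.*

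*Proof.* Call the extension $g$, and put
$$H_+=F_+/G_+,\qquad H_-=e^{g(0)}F_-/G_-. \tag{5}$$
By Lemma 2(a), these functions agree on $(-1,1)$, and hence on the connected intersection of their domains. The two domains cover $\mathbb C$, so together they define an entire function $H$.

Suppose the conclusion fails. Choose $\kappa\ge0$ with $\xi(0)<\kappa<\min\{1,\nu\}$. By continuity, $\xi\le\kappa$ near $0$. Apply (4) and Lemma 2(b) to $H_+$ on $\Pi_+$ and to $H_-$ on $\Pi_-$. They show that $H(w)\to0$ as $|w|\to\infty$. Liouville's theorem gives $H\equiv0$, whereas $H(0)=F_+(0)>0$. ∎

For the converse we need a family of log-odds that can be realized at many scales. We construct the filters in Appendix B.

**Lemma 4.** *Let $\nu>1$, $0<\lambda<1/2$, and $1<M\tan(\pi\lambda)/\pi<\nu$. Under noise $f_\nu$, some filter has log-odds exactly $M\tanh(\lambda t)$.*

**Theorem 2** (Main result for identifiability). *Under noise $f_\nu$, the set of ratios between equivalent models is $\{1\}$ if $\nu\le1$, and is the open interval $(1/\nu,\nu)$ if $\nu>1$. For logistic regression it is thus $(1/2,2)$. Equivalent logistic models with peaked filters have the same $\theta$.*

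*Proof.* Suppose (2) holds with $c<1$ and $\nu c\le1$. Lemma 1(a), applied to $\psi$, shows that $g_\phi$ extends to a regular function with $\xi(0)<\nu c\le\min\{1,\nu\}$. This contradicts Lemma 3. If $\nu=2$ and $\psi$ is peaked, Lemma 1(b) gives $\xi(0)\le c$, and hence a contradiction, for every $c<1$. Exchanging the models excludes the reciprocal ratios.

Now let $1<c<\nu$. Choose $\kappa_0\in(1,\nu/c)$ and put $M=\kappa_0/\lambda$. For small $\lambda$, Lemma 4 realizes both $g_\psi(t)=M\tanh(\lambda t)$ and $g_\phi(t)=M\tanh(c\lambda t)$. These satisfy (2) with $a=0$. ∎

For example, take $M=100$ and $\lambda\in\{0.0199,\,0.01\}$. The observed log-odds $100\tanh(0.0199x)$ then arise exactly from a logistic model with $\theta=1$, and also from one with $\theta=1.99$.

## 4 Logistic Regression from Finitely Many Samples

From now on $\nu=2$ and $0<\alpha\le1/4$. Let $\Phi_2(\alpha)$ be the set of filters with $N_\pm(0)\ge\alpha$, and let $\Phi_1(\alpha)$ consist of its peaked members. Since $|f'/f|\le1$, we have $e^{-|t|}\le N_\pm(t)/N_\pm(0)\le e^{|t|}$. For bounded scores, $\alpha$ therefore agrees with the survival parameter of [IZD20] up to a constant factor.

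We observe i.i.d. survivors from a model $(\theta_*,b_*,\phi)$ with $\phi\in\Phi_s(\alpha)$, where $s\in\{1,2\}$. The parameters and the observed covariates satisfy the following conditions.

**Assumption 1** (Norm bounds). $\|x\|\le B$, $\;1/K\le\|\theta_*\|\le K$, and $|b_*|\le K$.

**Assumption 2** (Spread). We have $d\ge2$ and $\mathbb E(u^\top x)^2\le K^2$ for all unit vectors $u$. Every orthogonal projection of $x$ onto a line or a plane has density at most $K$.

Isotropic log-concave laws satisfy Assumption 2 with an absolute constant $K$. Fix $\Lambda>s$ and $K\ge\Lambda$, and put
$$\beta=\frac{\Lambda}{\Lambda-s}.$$
We call $\hat\theta$ a *$\Lambda$-estimate* if $\|\hat\theta\|\le\|\theta_*\|\le\Lambda\|\hat\theta\|$. Unless stated otherwise, $C$ denotes a constant depending only on $K$ and $\Lambda$, whose value may change between occurrences.

### 4.1 Upper Bound

We learn the direction first and the length second. The first step uses the following result.

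**Theorem 3** (L-Isotron with hold-out selection; Theorem 2 of [KKKS11]). *Suppose $\|x\|\le1$, $y\in[0,1]$, and $\mathbb E[y\mid x]=q(\theta^\top x)$, where $\|\theta\|\le W$ and $q$ is an unknown nondecreasing $1$-Lipschitz function. From $\mathrm{poly}(W,1/\gamma)$ samples, one can find in polynomial time a nondecreasing $[0,1]$-valued function $h$ of a linear form in $x$ such that, with probability at least $0.995$, $\;\mathbb E(h(x)-\mathbb E[y\mid x])^2\le\gamma$.*

In (1) we now have $\sigma(z)=\tanh(z/2)$, so $0<p_\phi'\le1/2$. Hence Theorem 3 applies to $p_*(x)=p_\phi(\theta_*^\top x+b_*)$, after rescaling, with $W=BK$. The next two lemmas, proved in Appendix C, convert prediction error into parameter error.

**Lemma 5.** *Let $u_*=\theta_*/\|\theta_*\|$. If $u$ is a unit vector and $h(x)$ is a nondecreasing function of $u^\top x$, then $\|u-u_*\|^2\le C\alpha^{-3}\,\mathbb E|h-p_*|$.*

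**Lemma 6.** *Let $0<\kappa<1$, $T\ge1$, and $\phi\in\Phi_2(\alpha)$. Let $g$ be analytic on $\{|\operatorname{Im}t|<\pi/\kappa\}$, with $|\operatorname{Im}g(t)|\le\kappa|\operatorname{Im}t|$. Suppose that $|p_\phi-e^g/(1+e^g)|\le\delta$ on a set $E\subseteq[-T,T]$ of measure at least $1/T$. Then*
$$\log(1/\delta)\le C(\kappa,T)\,\alpha^{-1/(1-\kappa)}\log(1/\alpha).$$

Given $\varepsilon\in(0,1)$, set $\delta=\varepsilon\exp(-C_0\alpha^{-\beta}\log(1/\alpha))$, where $C_0=C_0(K,\Lambda)$ is large enough. The algorithm is as follows.

1. Apply Theorem 3 with $\gamma=\delta^8$. Write $h$ as a nondecreasing function of $u^\top x$, with $\|u\|=1$.
2. Divide each of $(-1,0)$ and $(0,1)$ into $\lceil1/\delta\rceil$ equal cells in the coordinate $v$. Let $\Psi$ be the polytope of filters in $\Phi_s(\alpha)$ that are constant on cells.
3. For $r\in\delta\mathbb Z\cap(0,K]$, $b\in\delta\mathbb Z\cap[-K,K]$, and $\psi\in\Psi$, put $t=ru^\top x+b$ and
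$$L(r,b,\psi)=\mathbb E\Big[\mathbf 1_{|u^\top x|\le2K}\,\big|N^\psi_+(t)-h(x)N^\psi(t)\big|\Big].$$
Form the empirical version $\hat L$ from $C\delta^{-4}$ fresh samples. For each $(r,b)$, minimize $\hat L$ over $\Psi$. This is a linear program.
4. Let $\hat r$ be the least $r$ for which one of these minima is at most $\sqrt\delta$. Output $\hat\theta=\hat ru$.

**Theorem 4** (Main result for estimation). *Under Assumptions 1 and 2, the algorithm uses*
$$n=\mathrm{poly}(B,1/\varepsilon)\cdot\exp\big(C\alpha^{-\beta}\log(1/\alpha)\big)$$
*samples and $\mathrm{poly}(n,d)$ time. With probability at least $99\%$, it returns a $\Lambda$-estimate with $\big\|\hat\theta/\|\hat\theta\|-u_*\big\|\le\varepsilon$.*

*Proof.* The sample size is $\mathrm{poly}(B,1/\delta)$, and the running time is $\mathrm{poly}(d,B,1/\delta)$.

With probability $0.995$, Step 1 gives $\mathbb E|h-p_*|\le\delta^4$. Since $\delta\le\alpha^2$, Lemma 5 gives $\|u-u_*\|\le C\delta\le\varepsilon$. The integrand of $L$ lies in $[0,1]$ and is $1$-Lipschitz in $\psi$ for the supremum norm. The set $\Psi$ has a $\delta$-net of size $\exp(O(\delta^{-1}\log(1/\delta)))$. By Hoeffding's inequality and a union bound, $|\hat L-L|\le3\delta$ everywhere with probability $0.995$. Assume both events.

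*The output is not too long.* Take grid points $r\le\|\theta_*\|$ and $b$ within $\delta$ of $\|\theta_*\|$ and $b_*$. Let $\psi$ be the cellwise average of $\phi$ in the coordinate $v$. Averaging preserves $N_\pm(0)$ and peakedness, so $\psi\in\Psi$.

For $|t|\le3K^2$, the kernel in (3) is $C$-Lipschitz in $v$, so $|N^\psi_\pm(t)-N^\phi_\pm(t)|\le C\delta$. Also, $N_\pm^\phi$ are $1$-Lipschitz, and $\mathbb E|t-\theta_*^\top x-b_*|\le C\delta$. Consequently $L(r,b,\psi)\le C\delta+\mathbb E|h-p_*|\le C\delta$. This triple is accepted, and so $\hat r\le\|\theta_*\|$.

*The output is not too short.* Let $(\hat r,b,\psi)$ be accepted, and suppose $c=\hat r/\|\theta_*\|\le1/\Lambda$. Put $t'=\|\theta_*\|u^\top x+b_*$, so that $t=ct'+a$ for a constant $a$. We have $L\le2\sqrt\delta$ and $\mathbb E|p_\phi(t')-h|\le C\delta$. Moreover, $N^\psi(t)\ge\alpha/C$ when $|u^\top x|\le2K$. Hence
$$\mathbb E\big[\mathbf 1_{|u^\top x|\le2K}\,|p_\phi(t')-p_\psi(ct'+a)|\big]\le C\sqrt\delta/\alpha.$$

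The indicator has mean at least $3/4$, and $t'$ has density at most $K^2$. By Markov's inequality, the two links differ by at most $C\sqrt\delta/\alpha$ on a subset of $[-3K^2,3K^2]$ of measure at least $1/(2K^2)$. By Lemma 1, the function $g(t')=g_\psi(ct'+a)$ meets the hypotheses of Lemma 6 with $\kappa=s/\Lambda$. Since $1/(1-\kappa)=\beta$, that lemma contradicts the choice of $\delta$. ∎

### 4.2 Lower Bound

Lemma 3 forbids log-odds whose phase at zero is below one. We now show that filters can nevertheless approximate such log-odds, essentially as well as Lemma 6 permits. The proof is in Appendix D.

**Lemma 7.** *Let $g$ be regular, with $g(0)=0$ and phase $\xi_0$ satisfying $0<\xi_0\le\xi_0(0)=\kappa<1$. For every $\eta>0$ there is $C=C(g,\eta)$ such that, for every integer $k\ge1$, some peaked filter satisfies*
$$N_\pm^\phi(0)\ge k^{-(1-\kappa+\eta)}/C,\qquad \sup_{t\in\mathbb R}|g_\phi(t)-g(t)|\le2^{1-k}.$$

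**Theorem 5** (Matching lower bound). *Fix $\eta>0$, and let $\alpha$ be small enough in terms of $\Lambda$ and $\eta$. Fix any law of the observed covariates. Suppose an estimator returns a $\Lambda$-estimate with probability at least $2/3$, for all $\phi\in\Phi_s(\alpha)$ and all parameters allowed by Assumption 1. Then it uses at least $\exp(\alpha^{-\beta+\eta})$ samples.*

*Proof.* Take $\Lambda'\in(\Lambda,\Lambda^2)$. If $s=1$, let $\psi\equiv1$, so that $g_\psi(t)=t$. If $s=2$, take $\psi$ from Lemma 4 with $M=\kappa_0/\lambda$, where $\kappa_0$ is slightly below $2$ and $\lambda$ is small. In both cases $g(t)=g_\psi(t/\Lambda')$ satisfies the hypotheses of Lemma 7 (for $s=2$, see formula (6) in Appendix B). Its value of $\kappa$ can be made arbitrarily close to $s/\Lambda$. Fix these choices and $\eta'>0$ so that $\beta'=1/(1-\kappa+\eta')>\beta-\eta$.

For small $\alpha$ we have $\psi\in\Phi_s(\alpha)$. Lemma 7, with $k=\lfloor(C\alpha)^{-\beta'}\rfloor$, gives $\phi\in\Phi_1(\alpha)\subseteq\Phi_s(\alpha)$. Choose $\theta$ with $\|\theta\|=\sqrt{\Lambda'}$, and compare the models $(\theta,0,\phi)$ and $(\theta/\Lambda',0,\psi)$.

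No vector is a $\Lambda$-estimate for both models. Their label probabilities differ by at most $2^{-k-1}$ at every $x$, so their $n$-sample laws are within total variation distance $n2^{-k-1}$. Success under both requires $n2^{-k-1}\ge1/3$, which proves the claim. ∎

For $s=2$ and bounded covariates, the lower bound persists for $\{0,1\}$-valued filters. On each cell of a fine partition in $v$, replace each filter by the indicator of a subinterval of the same mass. This preserves $N_\pm(0)$ and changes the links by arbitrarily little on bounded sets.

## 5 Conclusion

Under a known window, probit and logistic regression have parallel guarantees. Under an unknown filter they differ sharply. The length of the probit parameter can be hidden to any degree, while that of the logistic parameter can be hidden only within a factor of two. For each larger factor, we determined the exponent governing the sample complexity.

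Our guarantees rely on continuously varying covariates and a correctly specified noise law. We do not know the optimal factor for general log-concave noise or for more than two classes.

## Appendix A: The Log-Odds in the Complex Plane

**Proof of Lemma 1.** (a) The functions $N_\pm$ are analytic on $S$, because the noise density is analytic there and decays exponentially on closed substrips. For $t=t_0+i\tau$ with $0<\tau<\pi$,
$$\arg f_\nu(z-t)=\nu\arctan\Big(\tanh\frac{z-t_0}2\,\tan\frac\tau2\Big)\in\Big(-\frac{\nu\tau}2,\frac{\nu\tau}2\Big).$$
If $\nu\tau\le\pi$, this open sector is convex and lies in the right half-plane. It therefore contains $N_+(t)$ and $N_-(t)$. Taking principal logarithms proves the claim, and negative $\tau$ follows by conjugation.

(b) For almost every $v\in(0,1)$, we can write $\phi(z)=\mu((v,1])$, where $\mu$ is a nonzero finite measure on $(0,1]$. Then
$$F_+(w)=\int\frac{r}{1-rw}\,d\mu(r).$$
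For $\operatorname{Im}w>0$, this is nonzero and has argument in $(0,-\arg(1-w)]$. In the same way, $F_-(w)$ is nonzero with argument in $[-\arg(1+w),0)$. Since $(1+w)/(1-w)=e^t$, we obtain $0<\operatorname{Im}g_\phi(t)\le\operatorname{Im}t$. Conjugation, together with positivity of $F_\pm$ on $(-1,1)$, covers the rest of $S$. ∎

**Proof of Lemma 2.** (a) The upper half of $S$ corresponds to $\operatorname{Im}w>0$. The real axis corresponds to $(-1,1)$, and the point $z+i\pi$ corresponds to $w=1/v$. Thus $\operatorname{Im}g$ is a bounded harmonic function of $w$ in the upper half-plane. Its boundary value at a real point $r$ is $0$ if $|r|<1$, and $\pi\xi(1/r)$ if $|r|>1$. The Poisson formula gives
$$\operatorname{Im}g=\int_{|r|>1}\frac{\xi(1/r)\operatorname{Im}w}{|r-w|^2}\,dr=\operatorname{Im}\int_{-1}^1\frac{w\,\xi(v)}{1-vw}\,dv.$$
So $g$ and the last integral differ by a constant. Setting $w=0$ identifies it as $g(0)$.

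(b) For $w\in\Pi_+$ and $v,v_0\in(0,1]$,
$$\operatorname{Re}\frac w{1-vw}\le0,\qquad\Big|\frac w{1-vw}\Big|\le\frac1v,\qquad\int_0^{v_0}\operatorname{Re}\frac w{1-vw}\,dv=-\log|1-v_0w|.$$
Taking $v_0=1$ gives the first claim for $G_+$. For the second claim, choose $v_0$ so that $\xi\le\kappa$ on $(0,v_0)$. The integral over $(v_0,1)$ is then bounded uniformly in $w$. Reflection gives the same claims for $G_-$. ∎

## Appendix B: Filters with Prescribed Log-Odds

We use the Cifarelli–Regazzini identity [CR90]. For every measure $\rho$ of total mass $\nu$ on $[0,1]$, there is a random variable $V\in[0,1]$ such that
$$\mathbb E(\zeta-V)^{-\nu}=Q(\zeta):=\exp\Big(-\int\log(\zeta-r)\,d\rho(r)\Big),\qquad\zeta\notin(-\infty,1].$$
For $\rho=\sum_j a_j\delta_{r_j}$, one takes $V=\sum_j D_jr_j$ with $(D_j)\sim\mathrm{Dirichlet}((a_j))$. The general case follows by weak limits.

**Proof of Lemma 4.** The function $g(t)=M\tanh(\lambda t)$ is regular, with phase
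$$\xi(v)=\frac M\pi\cdot\frac{\sin2\pi\lambda}{\cosh2\lambda z+\cos2\pi\lambda}. \tag{6}$$
This phase is even. On $[0,1)$ it decreases from $\kappa:=M\tan(\pi\lambda)/\pi$ to $0$. Hence $\rho=(\nu-\kappa)\delta_0-\xi'(r)\,dr$ is a positive measure of mass $\nu$ on $[0,1]$, with $\rho((v,1])=\xi(v)$. By Fubini's theorem and the identity above,
$$G_+(w)=\exp\Big(-\int\log(1-rw)\,d\rho(r)\Big)=\mathbb E(1-Vw)^{-\nu}. \tag{7}$$
It remains to show that the law of $V$ comes from a bounded filter. Constants in this proof depend on $M,\lambda,\nu$.

Since $|\xi'(r)|\le C(1-r)^{2\lambda-1}$, the function $\xi'$ lies in $L^q(0,1)$ for some $q>1$. By Hölder's inequality, its logarithmic potential is locally bounded. Therefore, uniformly in $\epsilon>0$,
$$|Q(r+i\epsilon)|\le Cr^{\kappa-\nu}\quad(0<r\le3),\qquad|Q(r+i\epsilon)|\le(r-1)^{-\nu}\quad(r>1). \tag{8}$$

For $\operatorname{Im}\zeta>0$, the beta integral gives
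$$\mathbb E\frac1{\zeta-V}=(\nu-1)\int_0^\infty\tau^{\nu-2}Q(\zeta+\tau)\,d\tau. \tag{9}$$
Take $\zeta=v+i\epsilon$ with $v\in[0,1]$. By (8), the integrand is bounded in modulus by $C\min\{\tau^{\kappa-2},\tau^{-2}\}$. This is integrable because $\kappa>1$. Consequently
$$\Pr(|V-v|\le\epsilon)\le2\epsilon\,\big|\operatorname{Im}\mathbb E(v+i\epsilon-V)^{-1}\big|\le C\epsilon,$$
so $V$ has a bounded density $m$.

Now take imaginary parts in (9) and let $\epsilon\downarrow0$. The left side tends to $-\pi m(v)$ for almost every $v$. On the right, $Q$ is real on $(1,\infty)$, and (8) bounds it by a constant on $[1/2,1]+i\epsilon$. Using the integrable majorant above, we get, for almost every $v\ge1/2$,
$$m(v)\le C\int_0^{1-v}\tau^{\nu-2}\,d\tau\le C(1-v)^{\nu-1}.$$

It follows that $m(|v|)(1-v^2)^{1-\nu/2}$ is essentially bounded. Let $\phi(z)$ be a positive multiple of it with values in $[0,1]$. By (3), (7), and evenness, $F_+$ and $F_-$ are the same multiple of $G_+$ and $G_-$. Lemma 2(a) now gives $g_\phi=g$. ∎

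## Appendix C: Stability

**Proof of Lemma 5.** We first bound the slope of the link from below. For $|t|\le4K^2$ we have $N_\pm(t)\ge\alpha/C$. Under $\mathbb E_+$, the latent response then has density at most $C/\alpha$, so it exceeds $\alpha/C$ with probability at least $1/2$. By (1),
$$g_\phi'(t)\ge\mathbb E_+[\sigma(z-t)-\sigma(-t)]\ge\alpha/C.$$
Since $p_\phi(1-p_\phi)\ge N_+N_-$, we obtain $p_\phi'(t)\ge\alpha^3/C$.

Let $\vartheta=\|u-u_*\|>0$ and $e=(u_*-u)/\vartheta$. Then $u_*^\top e=\vartheta/2=-u^\top e$. Complete $e$ to an orthonormal basis $e,e'$ of a plane containing $u$ and $u_*$. In these coordinates, the projection of $x$ lies in the square $[-2K,2K]^2$ with probability at least $1/2$.

Put $\ell=1/(144K^2)$. Cut the square into at most $18K/(\vartheta\ell)$ strips parallel to $e$, each of width at most $\vartheta\ell/4$. By Cauchy–Schwarz, independent copies $x,x'$ fall in the same strip with probability at least $\vartheta\ell/(72K)$. By the density bound, they do so with $|e^\top(x-x')|<\ell$ with probability at most $K\vartheta\ell^2=\vartheta\ell/(144K)$.

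By symmetry, with probability at least $\vartheta/C$ the two points share a strip and $e^\top(x-x')\ge\ell$. On this event,
$$u^\top(x-x')<0,\qquad u_*^\top(x-x')\ge\vartheta\ell/4,$$
and both true scores lie in $[-4K^2,4K^2]$. Thus $h(x)\le h(x')$, while $p_*(x)-p_*(x')\ge\alpha^3\vartheta/C$. It follows that $2\,\mathbb E|h-p_*|\ge\alpha^3\vartheta^2/C$. ∎

**Proof of Lemma 6.** Constants in this proof depend on $\kappa$ and $T$, and we may assume $\delta<1$. Replacing $\phi(z)$ and $g(t)$ by $\phi(-z)$ and $-g(-t)$ if necessary, we may also assume $g(0)\le0$.

The function $g$ is regular, with $|\xi|\le\kappa$. Form $F_\pm$ from $\phi$, form $G_\pm$ from $\xi$, and define $H_\pm$ by (5). The discrepancy
$$\Delta(t)=F_+(w)-e^{g(t)}F_-(w)=G_+(w)\big(H_+(w)-H_-(w)\big)$$
is analytic on $S$. We show that it is large at a point of the imaginary axis, and then transfer this to $E$.

*Step 1: a large value.* By (4) and Lemma 2(b), $|H_\pm(w)|\le C(1+|w|)^{\kappa-1}$ on $\Pi_\pm$. Also $F_+(-1)\ge F_+(0)/4\ge\alpha/2$, so $H_+(-1)\ge\alpha/4$. Closing the contour to the left for $H_+$ and to the right for $H_-$ gives
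$$H_+(-1)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{H_+(w)-H_-(w)}{w+1}\,dw.$$

The range $|w|>Y$ contributes at most $CY^{\kappa-1}$. Choose $Y=C\alpha^{-1/(1-\kappa)}\ge1/\alpha$ so that this is at most $\alpha/8$. Then $|H_+(iy)-H_-(iy)|\ge\alpha/(CY)$ for some $|y|\le Y$.

The corresponding point is $t=2i\arctan y$, and it has modulus at most $\pi-1/Y$. Write $\mathcal M(r)=\max_{|t|\le r}|\Delta(t)|$. Since $|G_+(iy)|\ge(1+Y)^{-1}$, we conclude that
$$\mathcal M(\pi-1/Y)\ge Y^{-3}/C. \tag{10}$$

*Step 2: transfer to the unit disc.* The harmonic function $\operatorname{Im}g$ is bounded by $\pi$ on a strip wider than $\overline S$. Hence $|g'|\le C$ on $\overline S$, and $\operatorname{Re}g(t)\le C|t|$ there. The identity for $\cosh\frac{z-t}2$ in Section 2.2 gives
$$|1-vw|^{-1}\le e^{|\operatorname{Re}t|}/\cos(\operatorname{Im}t/2).$$
Therefore
$$|\Delta(t)|\le C\cos^{-2}(\operatorname{Im}t/2)\qquad(t\in S,\ |\operatorname{Re}t|\le T+4). \tag{11}$$

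In particular, $\mathcal M(\pi-1/(2Y))\le CY^2$. Apply Hadamard's three-circles theorem with radii $1$, $\pi-1/Y$, and $\pi-1/(2Y)$. The inner circle has weight at least $1/(CY)$, so (10) yields
$$\log(1/\mathcal M(1))\le CY\log Y. \tag{12}$$

*Step 3: transfer to $E$.* On $E$,
$$|\Delta|=(F_++F_-)(1+e^g)\,\Big|p_\phi-\frac{e^g}{1+e^g}\Big|\le C\delta.$$
By (11), $|\Delta|\le C$ on the rectangle $|\operatorname{Re}t|\le T+2$, $|\operatorname{Im}t|\le2$.

Consider the upper half of this rectangle. The set $E$ lies on its bottom side, away from the corners, and has measure at least $1/T$. Its harmonic measure from every point of the disc $|t-i|\le1/2$ is therefore at least $1/C$. The two-constants theorem gives $|\Delta|\le C\delta^{1/C}$ on that disc.

A second application, in the full rectangle with the disc removed, gives $\mathcal M(1)\le C\delta^{1/C}$. Together with (12), this shows $\log(1/\delta)\le CY\log Y$, as required. ∎

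## Appendix D: Approximating Forbidden Log-Odds

**Proof of Lemma 7.** Let $J=[-1/2,1/2]$. Decrease $\eta$ so that $\eta\le\xi_0\le1-\eta$ on $J$. We raise the phase to one near zero while preserving its first $k$ moments, and then realize the new phase by a filter.

*Step 1: modifying the phase.* Every real polynomial $P$ of degree less than $k$ satisfies
$$\sup_{|v|\le1/4}|P(v)|\le Ck\int_J|P|.$$
To see this, bound each Fourier coefficient of the trigonometric polynomial $P(\frac12\cos\omega)\sin\omega$, which has degree at most $k$, by its $L^1$ norm.

Hence, for a small constant $\gamma=\gamma(\eta)$ and $I=[-\gamma/k,\gamma/k]$,
$$\Big|\int_I(1-\xi_0)P\Big|\le\int_I|P|\le\frac\eta2\int_{J\setminus I}|P|.$$
By the Hahn–Banach theorem, there is a function $q$ on $J\setminus I$ with $|q|\le\eta/2$ and $\int_{J\setminus I}qP=\int_I(1-\xi_0)P$ for all such $P$.

Define $\xi=1$ on $I$, $\;\xi=\xi_0-q$ on $J\setminus I$, and $\xi=\xi_0$ elsewhere. Then $0\le\xi\le1$. The difference $\xi-\xi_0$ is supported in $J$ and is orthogonal to all polynomials of degree less than $k$.

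*Step 2: constructing the filter.* Form $G_\pm$ from $\xi$, and put
$$R(\zeta)=\zeta^{-1}G_+(1/\zeta)=\zeta^{-1}\exp\int_0^1\frac{\xi(v)}{\zeta-v}\,dv.$$
This function is analytic off $[0,1]$, real on $\mathbb R\setminus[0,1]$, and asymptotic to $1/\zeta$ at infinity. For $\operatorname{Im}\zeta>0$, its argument lies in $[-\arg(\zeta-1),-\arg\zeta]\subset(-\pi,0)$. By the Nevanlinna representation, $R$ is the Cauchy transform of a probability measure $\mu$ on $[0,1]$. Equivalently,
$$G_+(w)=\int\frac{d\mu(r)}{1-rw}.$$

For $X>0$, we therefore have
$$\int\frac{1+X}{1+rX}\,d\mu(r)=(1+X)G_+(-X)=\exp\int_0^1\frac{X(1-\xi(v))}{1+vX}\,dv.$$
Letting $X\to\infty$ and using monotone convergence,
$$A_+:=\int\frac{d\mu(r)}r=\exp\int_0^1\frac{1-\xi(v)}v\,dv\le Ck^{1-\kappa+\eta}.$$
The inequality holds because $1-\xi$ vanishes on $I$, and is at most $1-\kappa+\eta$ on a neighborhood of zero that does not depend on $k$. In particular, $\mu$ has no atom at zero.

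For $0<v<1$, set $m(v)=\int_{(v,1]}r^{-1}\,d\mu(r)$. This function is nonincreasing and at most $A_+$. By Fubini's theorem,
$$\int_0^1\frac{m(v)}{(1-vw)^2}\,dv=G_+(w).$$
The reflected construction defines $m$ on $(-1,0)$, with a bound $A_-\le Ck^{1-\kappa+\eta}$.

Put $A=\max\{A_+,A_-\}$ and $\phi(z)=m(v)/A$. This is a peaked filter with $F_\pm=G_\pm/A$. In particular, $N_\pm(0)=1/(2A)$, which is the first claim.

*Step 3: the error.* For real $t$ we have $|w|<1$. Lemma 2(a) and the vanishing moments give
$$|g_\phi(t)-g(t)|=\Big|\int_J(\xi-\xi_0)\frac w{1-vw}\,dv\Big|=\Big|\int_J(\xi-\xi_0)\frac{w(vw)^k}{1-vw}\,dv\Big|\le2^{1-k}.\qquad∎$$
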